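\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand\E{\mathbb{E}}
\newcommand\Pro{\mathbb{P}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\Emp{\mathbb{O}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calP{\mathcal{P}}
\newcommand\calQ{\mathcal{Q}}
\newcommand\calS{\mathcal{S}}
\newcommand\calM{\mathcal{M}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\zo{\mathtt{0}}
\newcommand\un{\mathtt{1}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[BINAR processes observed through their empty cells]
{Estimation and lower bounds for bifurcating integer-valued autoregressive processes observed through their empty cells}
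\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate a stable bifurcating integer-valued autoregressive process when one only records which cells are empty. The offspring and immigration laws are unknown and have moments of an integer order $p\geq2$. The immigration pairs are i.i.d., have positive means and vanish with positive probability. We prove that the best locally uniform rate for the offspring means $a$ and $b$, from a complete tree of $N$ cells, is $N^{-\beta+o(1)}$, where $\beta=\min(1/2,(p-1)/(p+\kappa))$ and $\min(a,b)^\kappa=1/2$. With eight moments, the exponent $1/2$ that weighted least squares achieve from exact counts is thus kept if and only if $\min(a,b)\leq2^{-1/6}$. Among models with aperiodic immigration, the empty cells identify the offspring and immigration laws. However, examples show that no fixed polynomial rate for the immigration means holds uniformly near every model.
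\end{abstract}

\maketitle

\section{Introduction}

A bifurcating integer-valued autoregressive (BINAR) process describes a count, say a number of parasites, in a population of dividing cells. It is an integer-valued version of the cell lineage model of Cowan and Staudte \cite{CS}. Cell $k$ carries $X_k$ parasites, and its two daughters carry
\begin{equation}\label{model}
X_{2k}=\sum_{i=1}^{X_k}Y_{k,i}+\veps_{2k},\qquad
X_{2k+1}=\sum_{i=1}^{X_k}Z_{k,i}+\veps_{2k+1}.
\end{equation}
The offspring variables have means $a,b<1$, and the possibly correlated immigration variables have means $c,d$. Blandin \cite{Blandin}, see also Bercu and Blandin \cite{BB}, leaves all these laws unspecified and asks for moments of order eight. From the exact counts in the tree $\T_n$ of generations $0$ to $n$, the weighted least squares (WLS) estimator of $\theta=(a,b,c,d)$ then satisfies
\begin{equation}\label{wls}
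\|\wh\theta_n-\theta\|^2=O\left(\frac{n}{|\T_{n-1}|}\right)\qquad\text{a.s.}
\end{equation}

Our aim is to find out how far the data requirement in this result can be lowered. We keep a single bit per cell, which tells whether the cell is infected or not. Assume that the immigration pairs are i.i.d., have positive means and vanish with positive probability, and that all laws have moments of an integer order $p\geq2$. We show that $a$, $b$ and $c/d$ can still be estimated at the rate $|\T_n|^{-\beta+o(1)}$, where
\begin{equation}\label{beta}
\beta=\min\left(\frac12,\frac{p-1}{p+\kappa}\right),\qquad
\kappa=\frac{\log2}{\log(1/\min(a,b))}.
\end{equation}
A lower bound, valid near every model, shows that this exponent cannot be improved for $a$ or $b$. For $p=8$, the exponent in \eqref{wls} therefore survives the loss of the counts exactly when $\min(a,b)\leq2^{-1/6}\approx0.89$. The obstruction is that a family of $L$ parasites keeps all the descendants of its cell infected for about $\kappa\log_2L$ generations, and most cells are too recent for such a family to be measured.

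The remaining parameter, the common scale of $c$ and $d$, behaves differently. It is identified when the immigration is aperiodic, but the proof relies on the counts being integers. For every $\theta$ and every $\alpha>0$, we construct a model with exponential tails near which $c$ cannot be estimated faster than $|\T_n|^{-\alpha}$.

Inference from one bit per observation is classical for time series. Kedem \cite{Kedem} treats clipped Gaussian autoregressions. Closer to our setting, Bingham and Pitts \cite{BP} and Hall and Park \cite{HP} recover the service law of an $M/G/\infty$ queue from its busy periods. There the arrivals are known to be Poisson. In our model the pattern along a single lineage does not determine $c$, and the bifurcations are essential. That branching helps to identify hidden Markov models is known for finitely many hidden states, see Chang \cite{Chang} and Allman et al.~\cite{AMR}. Those results rest on rank conditions for finite matrices, whereas we have infinitely many hidden states. Infected cells in related models were counted by Bansaye \cite{Ban1,Ban2}, from a probabilistic point of view. Work on estimation for branching processes with immigration, from Wei and Winnicki \cite{WW} to the partially observed model of Baldassarri et al.~\cite{BMW}, uses counts or sums of counts. We know of no earlier identification result or rate for BINAR processes from presence-absence data.

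We borrow Richardson extrapolation, control variates and Le Cam's two-point method \cite{Tsy}, as well as moment matching for Poisson mixtures in the form used by Wu and Yang \cite{WY}. The main new ingredient is a family of control variates built from side branches of the tree.

Section 2 gives the model and the hypotheses. Section 3 describes what the empty cells measure, and Section 4 constructs the estimators. The results are stated in Section 5 and proved in Sections 6 to 11.

\section{Bifurcating integer-valued autoregressive processes}

In \eqref{model}, all variables are nonnegative integers. The $Y_{k,i}$ are i.i.d.~copies of $Y$, the $Z_{k,i}$ are i.i.d.~copies of $Z$, and the pairs $(\veps_{2k},\veps_{2k+1})$ are i.i.d. These three families and $X_1$ are independent. The dependence between $\veps_{2k}$ and $\veps_{2k+1}$ is arbitrary. Our independence assumption on the pairs is stronger than the conditional assumptions of \cite{Blandin}. A \emph{model} $P$ consists of the laws of $X_1$, $Y$, $Z$ and $(\veps_2,\veps_3)$, and we set
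$$a=\E[Y],\qquad b=\E[Z],\qquad c=\E[\veps_2],\qquad d=\E[\veps_3].$$

Let $\G_n=\{2^n,\dots,2^{n+1}-1\}$, $\T_n=\G_0\cup\dots\cup\G_n$ and $\calF_n=\sigma(X_k,k\in\T_n)$. We only observe
$$I_k=\mathbf 1_{\{X_k=0\}},\qquad k\in\T_n,$$
and an \emph{estimator} is a function of these bits. We write $\dist_n(P,\wt P)$ for the total variation distance between their laws under two models.

Fix an integer $p\geq2$. For $K\geq2$, let $\lambda=1-1/K$, and let $\calP(p,K)$ be the class of models which satisfy the following hypotheses.
\begin{enumerate}[\bf({H}.1)]
\item The means $a$ and $b$ belong to $[1/K,\lambda]$.
\item The $p$-th moments of $X_1$, $Y$, $Z$, $\veps_2$ and $\veps_3$ are at most $K$.
\item The numbers $c$, $d$ and $\Pro(\veps_2=\veps_3=0)$ are at least $1/K$.
\end{enumerate}
These classes increase with $K$, and we denote their union by $\calP(p)$. A model is \emph{aperiodic} if the values taken with positive probability by $\veps_2$ or $\veps_3$ have greatest common divisor one.

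Descendants will be addressed by words over $\{\zo,\un\}$. We put $k\zo=2k$ and $k\un=2k+1$, which defines the cell $kw$ for any word $w$. The empty word is $o$, the length of $w$ is $|w|$, and $zA=\{zw:w\in A\}$ for a set of words $A$. Finally $m_\zo=a$, $m_\un=b$, and $m_w$ is the product of these means over the letters of $w$.

\section{Void probabilities}

For $t,u\in[0,\infty]$, with the convention $\infty\cdot0=0$, let
$$\Lambda_\zo(t)=-\log\E[e^{-tY}],\quad \Lambda_\un(t)=-\log\E[e^{-tZ}],\quad
\Gamma(t,u)=-\log\E[e^{-t\veps_2-u\veps_3}].$$
These functions are bounded by $\log K$, because of (H.3) and $\Pro(Y=0)\geq1-a$, $\Pro(Z=0)\geq1-b$. For a finite set of words $A$, put $A_z=\{w:zw\in A\}$. Starting from $t(\emptyset)=\gamma(\emptyset)=0$, define
\begin{equation}\label{rec}
\begin{aligned}
t(A)&=\begin{cases}\infty&\text{if }o\in A,\\ \Lambda_\zo(t(A_\zo))+\Lambda_\un(t(A_\un))&\text{otherwise,}\end{cases}\\
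\gamma(A)&=\Gamma(t(A_\zo),t(A_\un))+\gamma(A_\zo)+\gamma(A_\un).
\end{aligned}
\end{equation}
Let $q(A)=e^{-\gamma(A)}$ and $I_k(A)=\prod_{w\in A}I_{kw}$. For $k\in\G_n$, we have
\begin{equation}\label{void}
\E[I_k(A)|\calF_n]=q(A)\,e^{-t(A)X_k}.
\end{equation}
This follows by induction on the longest word of $A$, since the subtrees of $2k$ and $2k+1$ are independent given $\calF_{n+1}$ and
$$\E[e^{-tX_{2k}-uX_{2k+1}}|\calF_n]=\exp\bigl(-(\Lambda_\zo(t)+\Lambda_\un(u))X_k-\Gamma(t,u)\bigr).$$
The same induction without immigration shows that $e^{-t(A)}$ is the probability that one parasite of cell $k$ has no descendant in the cells $kw$, $w\in A$. In particular, $t(A)$ increases with $A$. The benefit of the tree is the additivity property
\begin{equation}\label{add}
t(\zo A\cup\un B)=t(\zo A)+t(\un B).
\end{equation}

Let $\Emp_r$ be the set of empty cells of $\G_r$. Given $\calF_r$, their subtrees are independent copies of the process started from zero. If the words of $A$ have length at most $n-r$, we can therefore estimate $q(A)$ by
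$$\wh q_r(A)=\frac1{|\Emp_r|}\sum_{k\in\Emp_r}I_k(A).$$

We shall use three combinations of the estimable numbers $\gamma(A)$,
\begin{gather*}
F_a(A)=\gamma(\{\zo\un\}\cup\zo\zo A)-\gamma(\{\un\}\cup\zo A),\\
F_c(A)=\gamma(\zo A)-\gamma(A),\qquad F_d(A)=\gamma(\un A)-\gamma(A).
\end{gather*}
Put $t_*=\Lambda_\un(\infty)$ and $\Psi(t)=\Gamma(t_*+t,0)-\Gamma(t_*,0)$. By \eqref{rec}, each combination has the form $F(A)=f(t(A))$, where $f$ is respectively
$$f_a(t)=\Gamma(t_*,0)+\Psi(\Lambda_\zo(t)),\qquad f_c(t)=\Gamma(t,0),\qquad f_d(t)=\Gamma(0,t).$$
Consequently,
\begin{equation}\label{target}
a=\frac{f_a'(0)}{\Psi'(0)},\qquad \frac cd=\frac{f_c'(0)/\Psi'(0)}{f_d'(0)/\Psi'(0)}.
\end{equation}
The abscissas $t(A)$ are unknown. However, $\Psi(t(\zo A))=F_a(A)-F_a(\emptyset)$ can be estimated, and the shift by $t_*$ makes $\Psi$ infinitely differentiable at the origin. We shall thus differentiate $f$ numerically in the coordinate $\Psi$.

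\section{A control variate approach}\label{est}

We first build estimators for given $p$ and $K$. Let $\alpha_K=1/(K+2)$, and let $R$ be the least integer with $\lambda^{-R}\geq2K$. Choose $\eta>0$, and then a power of two $M$, such that
\begin{equation}\label{tuning}
pR\eta\log_2(2K)<\alpha_K,\qquad M\geq2p+2/\eta.
\end{equation}
For $n$ large, set
$$h=\lceil\eta n\rceil,\qquad j_0=Rh+1,\qquad\delta_j=2^{-(n-j)/2}.$$

Fix a letter $\sigma\in\{\zo,\un\}$, write $m=m_\sigma$, and let $\sigma^i$ be this letter repeated $i$ times. Our interpolation nodes are
$$x_i=F_a(\{\sigma^i\})-F_a(\emptyset)=\Psi(t(\{\zo\sigma^i\})).$$
For a function $H$ of finite sets of words, define
$$D_jH=\sum_{i=j}^{j+M-1}\omega_{j,i}\bigl(H(\{\zo\sigma^i\})-H(\emptyset)\bigr),\qquad
\omega_{j,i}=\frac1{x_i}\prod_{\substack{j\leq l<j+M\\ l\neq i}}\frac{x_l}{x_l-x_i}.$$
We shall see that $D_jF$ approximates $f'(0)/\Psi'(0)$ within $O(m^{j(p-1)})$. The values of $F$ involved are estimated with an error of order $\delta_j$, which the weights multiply by $m^{-j}$. This is too much to reach the exponent \eqref{beta}. We therefore add terms whose true value is negligible, but whose estimation errors cancel most of this noise.

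Split the words of length $h$ into $M$ groups $V_1,\dots,V_M$ of equal size. For $j\geq j_0$, $v\in V_1\times\dots\times V_M$ and $S\subset\{1,\dots,M\}$, let
$$B_{v,S}=\{\un v_l\sigma^{j-Rh}:l\in S\},\qquad
\nabla_jH(A)=\av_v\sum_S(-1)^{|S|}H(A\cup B_{v,S}),$$
where $\av_v$ is the average over all $v$. The term $S=\emptyset$ is $H(A)$, and the other terms are the control variates.

For $F\in\{F_a,F_c,F_d\}$, let $\wh F_j$ be obtained by replacing $\gamma$ with $-\log\wh q_{n-j-M-3}$. Let $\wh x_i$ be the estimate of $x_i$ obtained in this way with $j=i$, and let $\wh D_j$ be $D_j$ with the weights $\wh\omega_{j,i}$ computed from the $\wh x_i$. Define
$$J=J_\sigma=\min\{j\geq j_0:\wh x_j\leq n^2\delta_j^{2/p}\}$$
and
\begin{equation}\label{defS}
\calS_\sigma(F)=\wh D_{j_0}\wh F_{j_0}+\sum_{j=j_0}^{J-1}(\wh D_{j+1}-\wh D_j)\nabla_j\wh F_j.
\end{equation}
We select a letter $\sigma$ which minimizes $J_\sigma$, and we estimate $a$ and $c/d$ by
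$$\wt a_n=\calS_\sigma(F_a),\qquad\wt r_n=\calS_\sigma(F_c)/\calS_\sigma(F_d).$$
The estimator $\wt b_n$ is $\wt a_n$ computed on the mirror image of the tree. An estimator is set to zero whenever one of its ingredients is undefined.

\section{Main results}

From now on, $C$ denotes a positive constant which may change from line to line. Up to the end of Section \ref{secupper}, it depends only on $p$, $K$ and the choices in \eqref{tuning}. We start with two lemmas, the second of which quantifies the cancellation of the noise.

\begin{Lem}\label{basic}
Under (H.1) to (H.3), we have $\E[X_k^p]\leq C$ for all $k$. For every word $w\neq o$ and every finite set of words $A$,
\begin{equation}\label{tw}
m_w/C\leq t(\{w\})\leq Cm_w,\qquad\gamma(A)\leq C|A|.
\end{equation}
Moreover, $\Pro(|\Emp_r|<2^r/C)\leq Ce^{-r/C}$ for all $r\geq1$.
\end{Lem}

\begin{Lem}\label{key}
Assume (H.1) to (H.3) and $X_1=0$. Let $j\geq j_0$ and $\tau=t(\{\sigma^{j-Rh}\})$. Let $z$ be a word, and let $A$ consist of at most two words, none of which begins with $z\un$. Put $A_{v,S}=A\cup zB_{v,S}$ and
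$$U=\av_v\sum_S(-1)^{|S|}\frac{I_1(A_{v,S})}{q(A_{v,S})}.$$
Then $\E[U]=0$, and
$$\E[U^2]\leq C(\tau^p+4^{-n}),\qquad\Bigl|\av_v\sum_S(-1)^{|S|}\gamma(A_{v,S})\Bigr|\leq C\tau^p.$$
\end{Lem}

We first settle the question of identification.

\begin{Theo}\label{ident}
\emph{(i)} Among aperiodic models of $\calP(p)$, the law of $(I_k)_{k\geq1}$ determines the laws of $Y$, $Z$ and $(\veps_2,\veps_3)$. On this set of models, these three laws and $\theta$ have strongly consistent estimators. If $p\geq3$, so do the four variances and the covariance of $\veps_2$ and $\veps_3$.

\emph{(ii)} For all $a,b\in(0,1)$, there are aperiodic models $P_r\in\calP(p)$, $r\geq1$, with $\theta=(a,b,r,r)$, such that the law of $(I_k)$ along any given branch of the tree does not depend on $r$.
\end{Theo}

Aperiodicity cannot simply be dropped from (i). Indeed, if $X_1,Y,Z,\veps_2,\veps_3$ are all even, then $(X_k/2)$ is a BINAR process with the same empty cells.

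The next two theorems form our main result. They do not require aperiodicity. We write $\beta(P)$ for the exponent \eqref{beta} of the model $P$.

\begin{Theo}\label{upper}
There is a sequence $K_n\to\infty$, depending only on $p$, such that the estimators of Section \ref{est} built with $K_n$ satisfy, for all $K\geq2$ and $\alpha>0$,
$$\sum_{n\geq1}\ \sup_{P\in\calP(p,K)}P\Bigl(|\wt a_n-a|+|\wt b_n-b|+\Bigl|\wt r_n-\frac cd\Bigr|>|\T_n|^{-\beta(P)+\alpha}\Bigr)<\infty.$$
In particular, under every $P\in\calP(p)$, the three errors are almost surely at most $|\T_n|^{-\beta(P)+o(1)}$.
\end{Theo}

\begin{Theo}\label{lower}
Let $P\in\calP(p,K)$. For $n$ large, there are models $P_n^1,P_n^2\in\calP(p,2K)$ such that every sequence of estimators $(a_n^*)$ satisfies
$$\liminf_{n\to\infty}\ \max_{i=1,2}P_n^i\Bigl(|a_n^*-a(P_n^i)|\geq n^{-2p}|\T_n|^{-\beta(P)}\Bigr)\geq\frac12.$$
These models differ from $P$ only through the law of $Y$, which converges to its law under $P$ together with its $p$-th moment. The same statement holds for $b$ and $Z$.
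\end{Theo}

\begin{Rem}
Since $\beta(P_n^i)\to\beta(P)$, the two theorems determine the best locally uniform exponent for $a$ and $b$ at every model of $\calP(p)$. It equals $1/2$ if and only if $\min(a,b)^{p-2}\leq1/2$. We do not determine the factor $|\T_n|^{o(1)}$.
\end{Rem}

Finally, Theorem \ref{upper} has no analogue for $c$ and $d$ themselves, whatever the number of moments.

\begin{Theo}\label{scale}
Let $a,b\in(0,1)$ and $c,d,\alpha>0$. There are an aperiodic model $P$ with parameter $(a,b,c,d)$ and, for $n$ large, aperiodic models $P_n$ with parameters $(a,b,(1+\eta_n)c,(1+\eta_n)d)$, such that
$$\eta_n\geq|\T_n|^{-\alpha}\qquad\text{and}\qquad\dist_n(P,P_n)\to0.$$
The laws in $P_n$ converge to those in $P$ and have a uniformly bounded exponential moment. For each $p$, all these models belong to one class $\calP(p,K)$.
\end{Theo}

The exact rate for $c$ near a given model is left open.

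\section{Proof of Lemma \ref{basic}}

The Marcinkiewicz--Zygmund inequality gives $\E[|\sum_{i\leq x}(Y_{k,i}-a)|^p]\leq Cx^{p/2}$. Hence
$$\|X_{2k}\|_p\leq\lambda\|X_k\|_p+C\|X_k\|_p^{1/2}+C\leq\frac{1+\lambda}2\|X_k\|_p+C.$$
The same holds for $X_{2k+1}$, and the moment bound follows by induction.

By the Cauchy--Schwarz inequality, $\Pro(Y\geq1)\geq K^{-3}$, so that $K^{-3}\leq\Lambda_\zo(\infty)\leq\log K$. Jensen's inequality gives $\Lambda_\zo(t)\leq at$. For $0\leq t\leq\log K$, we also have
\begin{equation}\label{Lam}
\Lambda_\zo(t)\geq1-\E[e^{-tY}]\geq\max\bigl(at-Kt^2/2,\,K^{-3}(1-e^{-t})\bigr)\geq ate^{-Ct}.
\end{equation}
Similar bounds hold for $\Lambda_\un$. Iterating the upper bounds gives $t(\{w\})\leq Cm_w\leq C\lambda^{|w|}$. When the lower bounds are iterated, the product of the factors $e^{-Ct}$ is therefore at least $1/C$, which gives $t(\{w\})\geq m_w/C$.

An induction in \eqref{rec} shows that $t(A)\leq\lambda^{-1}\log K\sum_{w\in A}\lambda^{|w|}$ if $o\notin A$. Thus $\min(t(A),1)\leq C\sum_{w\in A}\lambda^{|w|}$ for every $A$. Since $\Gamma(t,u)\leq\min(ct+du,\log K)$, summing over all words $z$ yields
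$$\gamma(A)=\sum_z\Gamma(t(A_{z\zo}),t(A_{z\un}))\leq C\sum_z\sum_{w\in A_z}\lambda^{|w|}\leq\frac{C|A|}{1-\lambda}.$$

Let $s=\lfloor r/2\rfloor$. For $k\in\G_s$, let $\pi_k$ be the proportion of empty cells among the descendants of $k$ in $\G_r$, so that $2^{-r}|\Emp_r|$ is the average of the $\pi_k$. Given $\calF_s$, these variables are independent and lie in $[0,1]$. By \eqref{void} and \eqref{tw},
$$\E[\pi_k|\calF_s]\geq q_0(1-C\lambda^{r/2}X_k)$$
for some $q_0>0$ depending only on $K$. By Markov's inequality, the average of these conditional means is at least $q_0/2$, except with probability $C\lambda^{r/2}$. By Chebyshev's inequality, $2^{-r}|\Emp_r|$ is within $q_0/4$ of this average, except with probability $C2^{-s}$. \hfill$\square$

\section{Proof of Lemma \ref{key}}

By \eqref{void}, $\E[U]=\sum_S(-1)^{|S|}=0$. For a word $w$ of length $h$, let $k(w)$ be the cell reached from the ancestor by the word $z\un w$, and put
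$$\xi_w=X_{k(w)},\qquad W_w=I_{k(w)}(\{\sigma^{j-Rh}\})/q_*,\qquad q_*=q(\{\sigma^{j-Rh}\}).$$
By \eqref{tw}, $0\leq W_w\leq C$ and $\tau\leq C$. Let $\calG$ be generated by the counts of all cells other than the strict descendants of the cells $k(w)$. Then $I_1(A)$ is $\calG$-measurable. Given $\calG$, the $W_w$ are independent with means $e^{-\tau\xi_w}$. Writing $\mathbf 1_S$ for the indicator vector of $S$, we obtain
\begin{equation}\label{factor}
q(A_{v,S})=q_*^{|S|}\phi_v(\tau\mathbf 1_S),\qquad
\phi_v(y)=\E\Bigl[I_1(A)\exp\Bigl(-\sum_{l=1}^My_l\xi_{v_l}\Bigr)\Bigr].
\end{equation}
On $[0,\tau]^M$, the function $\phi_v$ is at least $q(A_{v,\{1,\dots,M\}})\geq1/C$. Its partial derivatives of order at most $p$ are bounded by $C$, by Lemma \ref{basic} and H\"older's inequality. The derivatives of $\log\phi_v$ and $1/\phi_v$ are thus bounded in the same way. It follows that a mixed difference of either function, with step $\tau$ in at least $p$ distinct coordinates, is bounded by $C\tau^p$. As $\sum_S(-1)^{|S|}|S|=0$, applying this to $\log\phi_v$ proves the last assertion of the lemma.

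For $T\subset\{1,\dots,M\}$, let
$$\Delta_T=\sum_{S\subset T}\frac{(-1)^{|T|-|S|}}{\phi_v(\tau\mathbf 1_S)},\qquad\text{so that}\qquad\frac1{\phi_v(\tau\mathbf 1_S)}=\sum_{T\subset S}\Delta_T.$$
We have $|\Delta_T|\leq C$ for all $T$, and $|\Delta_T|\leq C\tau^p$ if $|T|\geq p$. Using \eqref{factor} and summing first over the sets $S\supset T$, we find
$$U=I_1(A)\av_v\sum_T\Delta_T\prod_{l\in T}(-W_{v_l})\prod_{l\notin T}(1-W_{v_l}).$$
The number $\Delta_T$ depends on $v$ only through $(v_l)_{l\in T}$. Averaging over the other coordinates therefore replaces each factor $1-W_{v_l}$ by $1-\overline W_l$, where $\overline W_l$ is the average of $W_w$ over $V_l$. All factors being bounded, we get
$$|U|\leq C\tau^p+C\sum_{l=1}^M|1-\overline W_l|^{M-p}.$$
Let $\overline\xi_l$ be the average of $\xi_w$ over $V_l$. Then $0\leq1-\E[\overline W_l|\calG]\leq\min(1,\tau\overline\xi_l)$. As $2(M-p)\geq p$, the moment of order $2(M-p)$ of this variable is at most $C\tau^p$. Moreover, Hoeffding's inequality given $\calG$, together with \eqref{tuning}, gives
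$$\E\bigl[|\overline W_l-\E[\overline W_l|\calG]|^{2(M-p)}\bigr]\leq C2^{-h(M-p)}\leq C4^{-n}.$$
The bound on $\E[U^2]$ follows. \hfill$\square$

\section{Proof of Theorem \ref{ident}}

\noindent{\bf Identification.} By \eqref{void}, $\Pro(I_2=1)>0$ and $q(A)=\E[I_2(A)|I_2=1]$. It is thus enough to consider two aperiodic models with the same function $\gamma$. We mark the second one with a tilde. By \eqref{rec},
\begin{equation}\label{same}
\Gamma(t(A),t(B))=\wt\Gamma(\wt t(A),\wt t(B))\qquad\text{for all }A,B.
\end{equation}
The choice $A=\{o\}$, $B=\emptyset$ shows that the strictly increasing functions $\Gamma(\cdot,0)$ and $\wt\Gamma(\cdot,0)$ have the same range. Define $\psi$ by $\wt\Gamma(\psi(t),0)=\Gamma(t,0)$. This function is real analytic on $(0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=r$, where $r=c/\wt c$. By \eqref{same}, $\wt t(A)=\psi(t(A))$ for all $A$.

The numbers $u_i=t(\{\un^i\})$ decrease strictly to zero. Applying \eqref{add} in both models gives
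$$\psi(t(\zo A)+u_i)=\psi(t(\zo A))+\psi(u_i),$$
whence $\psi'(t(\zo A))=r$ for every $A$. For $A=\{\zo,\un^i\}$, the points $t(A)=\Lambda_\zo(\infty)+u_i$ accumulate inside $(0,\infty)$, and so do the points $t(\zo A)$. By analyticity, $\psi(t)=rt$. The identities
$$\Gamma(t,u)=\wt\Gamma(rt,ru),\qquad r\Lambda_\sigma(t)=\wt\Lambda_\sigma(rt)$$
now hold when $t$ and $u$ are of the form $t(A)$. They extend to all $t,u>0$ by analyticity in each variable. The first one means that $(\veps_2,\veps_3)$ is distributed as $r(\wt\veps_2,\wt\veps_3)$. Comparing the groups generated by the values gives $\mathbb Z=r\mathbb Z$. Hence $r=1$, and the three laws coincide.

\medskip\noindent{\bf Consistency.} For an integer $K\geq2$, consider the triples of laws of $Y$, $Z$, $(\veps_2,\veps_3)$ which satisfy (H.1) to (H.3). Let $\calQ_K$ be the set of those for which the values $x\leq K$ taken by $\veps_2$ or by $\veps_3$ with probability at least $1/K$ have greatest common divisor one. The sets $\calQ_K$ increase, cover the aperiodic models of $\calP(p)$, and are compact for weak convergence. On each of them, the $q(A)$ and the moments of order less than $p$ are continuous.

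Say that a triple \emph{fits} if $|q(A)-\wh q_{\lfloor n/2\rfloor}(A)|<1/n$ for all sets $A$ of words of length at most $\log_2n-1$. There are at most $2^n$ such sets. By Lemma \ref{basic}, Hoeffding's inequality and the Borel--Cantelli lemma, the true triple almost surely fits for $n$ large. Choose a fitting triple in the first $\calQ_K$ which contains one, and an arbitrary triple if there is none. Almost surely, these estimates eventually stay in one compact set $\calQ_K$, and all their limit points have the true function $q$. By identification, they converge to the true triple, and so do their moments of order less than $p$.

\medskip\noindent{\bf A single branch.} For $\mu(1+\pi)>1$, let $\mathcal L(\mu,\pi)$ be the law of a variable which is zero with probability $\pi/(1+\pi)$, and is otherwise geometric on $\{1,2,\dots\}$ with mean $\mu(1+\pi)$. Its mean is $\mu$, and its generating function $g$ satisfies
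$$\frac{g(s)}{1-g(s)}=\frac1\mu\,\frac s{1-s}+\pi.$$
In the model $P_r$, take $X_1=0$, $Y\sim\mathcal L(a,r/a)$, $Z\sim\mathcal L(b,r/b)$, and $\veps_2,\veps_3$ independent with law $\mathcal L(r,1)$. For a nonempty set $A$ contained in a branch, let $\zeta(A)=1/(e^{t(A)}-1)$. If $o\in A$, then $\zeta(A)=0$. Otherwise $A=\sigma A'$ for a letter $\sigma$, and $\zeta(A)=(\zeta(A')+r)/m_\sigma$. By induction, $\zeta(A)/r$ does not depend on $r$.

Each nonzero term $\Gamma$ in the expansion of $\gamma(A)$ involves just one nonempty set $A'$, again contained in a branch, and satisfies $1/(e^\Gamma-1)=\zeta(A')/r+1$. Thus $q(A)$ does not depend on $r$. Assertion (ii) follows by inclusion-exclusion. \hfill$\square$

\section{Proof of Theorem \ref{upper}}\label{secupper}

We first keep $K$ fixed and work with a model of $\calP(p,K)$, a letter $\sigma$, and one of the three pairs $(F,f)$. Throughout, $n$ exceeds a threshold which is uniform over the class.

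\medskip\noindent{\bf Step 1: numerical differentiation.}
The Laplace transforms of $Y$, $\veps_2$ and $\veps_3$ are at least $1/K$. Their $l$-th derivatives are bounded by $K$ if $l\leq p$, and by $l!\,t^{-l}$ for every $l$. Since $K^{-3}\leq t_*\leq\log K$, the first $M$ derivatives of $\Psi$ are bounded by $C$ on $[0,\infty)$. Jensen's inequality for the size-biased law of $\veps_2$ gives
$$\Psi'(t)\geq\E[\veps_2e^{-(t_*+t)\veps_2}]\geq c\,e^{-(t_*+t)K/c}\geq1/C,\qquad0\leq t\leq\log K.$$
The first $M$ derivatives of $\Psi^{-1}$ are therefore bounded on $\Psi([0,\log K])$. By the chain rule, we also have
\begin{equation}\label{smooth}
|f^{(l)}(t)|\leq C\quad(l\leq p),\qquad|f^{(l)}(t)|\leq C(1+t^{-l})\quad(l\leq M).
\end{equation}
Since $x_i=f_a(t(\{\sigma^i\}))-f_a(0)$, it follows from \eqref{tw} and \eqref{Lam} that $m^i/C\leq x_i\leq Cm^i$ and $|x_{i+1}/x_i-m|\leq Cm^i$. For $j\geq j_0$, the nodes of $D_j$, divided by $m^j$, are thus bounded and stay away from zero and from one another. Hence $|\omega_{j,i}|\leq Cm^{-j}$. Moreover, moving the nodes by at most $\varrho m^j$, with $\varrho\leq1/C$, changes the weights by at most $C\varrho m^{-j}$.

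Suppose that $H(A)=g(t(A))$ for $A=\emptyset$ and for $A=\{\zo\sigma^i\}$, $i\geq j$. If $g=Q\circ\Psi$ for a polynomial $Q$ of degree at most $M$, Lagrange's formula applied to $(Q(x)-Q(0))/x$ gives $D_jH=Q'(0)$. For general $g$, Taylor's formula for $g\circ\Psi^{-1}$ then yields, for $2\leq r\leq M$,
\begin{equation}\label{taylor}
\Bigl|D_jH-\frac{g'(0)}{\Psi'(0)}\Bigr|\leq Cm^{j(r-1)}\max_{1\leq l\leq r}\ \sup_{t\geq0}|g^{(l)}(t)|.
\end{equation}
Taking $g=f$ and $r=p$, we obtain
\begin{equation}\label{bias}
|D_jF-f'(0)/\Psi'(0)|\leq Cm^{j(p-1)}.
\end{equation}

Now let $S\neq\emptyset$ and $u=t(B_{v,S})$. By \eqref{tw} and the choice of $R$,
$$\log K\geq u\geq K^{-h}m^{j-Rh}/C\geq2^hm^j/C.$$
By \eqref{add}, the function $H(A)=F(A\cup B_{v,S})$ corresponds to $g=f(u+\cdot)$. We apply \eqref{taylor} with $r=M$, at $j$ and at $j+1$, and use \eqref{smooth}. This gives $|(D_{j+1}-D_j)H|\leq Cm^{j(M-1)}u^{-M}\leq Cm^{-j}2^{-hM}$. As $hM\geq2n$, the control variates are negligible:
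\begin{equation}\label{control}
|(D_{j+1}-D_j)(\nabla_jF-F)|\leq Cm^{-j}4^{-n}.
\end{equation}

\medskip\noindent{\bf Step 2: stochastic errors.}
Consider the indices $j_0\leq j\leq(1-\alpha_K)n$. Each bound in this step holds for all of them at once, outside an event of probability at most $Ce^{-n/C}$.

By Lemma \ref{basic}, $|\Emp_{n-j-M-3}|\geq\delta_j^{-2}/C$. There are at most $2^{Cn}$ sets $A$ made of at most $M+2$ words of length at most $j+M+3$. Hoeffding's inequality and a union bound show that $|\wh q_{n-j-M-3}(A)-q(A)|\leq n\delta_j$ for all of them. Since $q(A)\geq1/C$, we deduce that
\begin{equation}\label{lin}
\Bigl|-\log\wh q_{n-j-M-3}(A)-\gamma(A)-1+\frac{\wh q_{n-j-M-3}(A)}{q(A)}\Bigr|\leq Cn^2\delta_j^2.
\end{equation}
In particular, $|\wh F_j-F|\leq Cn\delta_j$ at all the sets used in \eqref{defS}, and
\begin{equation}\label{nodes}
|\wh x_j-x_j|\leq Cn\delta_j.
\end{equation}

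Let $A=\emptyset$ or $A=\{\zo\sigma^i\}$ with $j\leq i\leq j+M$. Each of the two terms $\gamma$ in $F(A\cup B_{v,S})$ has the form considered in Lemma \ref{key}, with $z\in\{o,\zo,\un,\zo\zo\}$ and $\tau\leq CK^{Rh}m^j$. Writing $\Omega=(2K)^{pRh}$, we first obtain
\begin{equation}\label{small}
|\nabla_jF(A)|\leq C\Omega m^{jp}.
\end{equation}
Next, by \eqref{lin}, $\nabla_j\wh F_j(A)-\nabla_jF(A)$ is within $Cn^2\delta_j^2$ of a difference of two averages. Each of them is taken over $|\Emp_{n-j-M-3}|$ conditionally independent copies of a variable $U$ of Lemma \ref{key}. By Chebyshev's inequality, such an average exceeds $2^h\delta_j\E[U^2]^{1/2}$ in absolute value with probability at most $C4^{-h}$. There are at most $Cn$ averages in total, so that
\begin{equation}\label{noise}
|\nabla_j\wh F_j(A)-\nabla_jF(A)|\leq C\Omega\delta_j(m^{jp/2}+2^{-n})+Cn^2\delta_j^2.
\end{equation}
In Steps 3 and 4, we work on the event where all these bounds hold.

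\medskip\noindent{\bf Step 3: the stopping rule.}
Write $m=2^{-1/\kappa_\sigma}$. We have $\kappa_\sigma\leq K$, hence $\kappa_\sigma/(p+\kappa_\sigma)\leq1-2\alpha_K$. As $\delta_j\leq\delta_j^{2/p}$, it follows from \eqref{nodes} that $m^j\leq Cn^2\delta_j^{2/p}$ if the rule stops at $j$, and that $m^j\geq n^2\delta_j^{2/p}/C$ if it goes on.

The first inequality fails at $j_0$, because $m^{j_0}\delta_{j_0}^{-2/p}\geq(2K)^{-j_0}2^{n/p}$ grows exponentially by \eqref{tuning}. The second one forces $j/\kappa_\sigma\leq(n-j)/p$. Therefore
\begin{equation}\label{J}
j_0<J\leq\frac{n\kappa_\sigma}{p+\kappa_\sigma}+1,
\end{equation}
and all indices up to $J+M$ are covered by Step 2. We also have
\begin{equation}\label{stop}
m^J\leq Cn^2\delta_J^{2/p},\qquad n^2\delta_j^{2/p}\leq Cm^j\quad(j_0\leq j\leq J),
\end{equation}
where the case $j=J$ follows from the case $j=J-1$. For these indices, \eqref{stop} gives $n\delta_jm^{-j}\leq C/n$ and $2^{-n/2}\leq\delta_j\leq Cm^{jp/2}$. By Step 1 and \eqref{nodes},
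\begin{equation}\label{weights}
|\wh\omega_{j,i}|\leq Cm^{-j},\qquad|\wh\omega_{j,i}-\omega_{j,i}|\leq Cn\delta_jm^{-2j}.
\end{equation}

\medskip\noindent{\bf Step 4: the total error.}
If all hats are removed from \eqref{defS}, the sum telescopes up to the errors \eqref{control}. By \eqref{bias}, the result is within $Cm^{J(p-1)}+Cn2^{-n}$ of $f'(0)/\Psi'(0)$.

Putting the hats back changes the first term by at most $Cn\delta_{j_0}m^{-2j_0}\leq Cn\Omega2^{-n/2}$. By \eqref{small}, \eqref{noise} and \eqref{weights}, it changes the term of index $j$ by at most
$$Cm^{-j}n^2\Omega\delta_jm^{jp/2}+Cn\delta_jm^{-2j}\Omega m^{jp}\leq Cn^2\Omega\,\delta_jm^{j(p/2-1)},$$
since $p\geq2$. The sequence $\delta_jm^{j(p/2-1)}$ is geometric, so its maximum over $0\leq j\leq J$ is attained at $0$ or at $J$. Summing at most $n$ terms and using \eqref{stop}, we find
$$\Bigl|\calS_\sigma(F)-\frac{f'(0)}{\Psi'(0)}\Bigr|\leq Cn^{2p}\Omega\Bigl(2^{-n/2}+2^{-(n-J_\sigma)(p-1)/p}\Bigr).$$
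As $\kappa=\min(\kappa_\zo,\kappa_\un)$, the selected letter satisfies $n-J_\sigma\geq np/(p+\kappa)-1$ by \eqref{J}. Its error is thus at most $Cn^{2p}\Omega2^{-\beta n}$. By \eqref{tuning}, this is $o(|\T_n|^{-\beta+\alpha_K})$ uniformly over the class. It tends to zero because $\beta\geq\alpha_K$. Since $c/\Psi'(0)$ and $d/\Psi'(0)$ lie in $[1/C,C]$, we deduce from \eqref{target} the same bound for $\wt a_n$ and $\wt r_n$. The case of $\wt b_n$ is symmetric.

\medskip\noindent{\bf Step 5: letting $K$ grow.}
For each integer $K\geq2$, we have shown that there is $n_K$ with the following property. For $n\geq n_K$ and every model of $\calP(p,K)$, the sum of the three errors exceeds $|\T_n|^{-\beta+\alpha_K}$ with probability at most $n^{-2}$. Take $(n_K)$ strictly increasing, and set $K_n=K$ for $n_K\leq n<n_{K+1}$. The classes increase and $\alpha_K\to0$, so the series in the theorem converges. The almost sure rate follows from the Borel--Cantelli lemma. \hfill$\square$

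\section{Proof of Theorem \ref{lower}}

It suffices to construct models, converging as stated, such that
\begin{equation}\label{two}
|a(P_n^1)-a(P_n^2)|\geq2n^{-2p}|\T_n|^{-\beta},\qquad\dist_n(P_n^1,P_n^2)\to0.
\end{equation}
Indeed, the two events $\{|a_n^*-a(P_n^i)|<n^{-2p}|\T_n|^{-\beta}\}$ are then disjoint, so their probabilities under the respective models add up to at most $1+o(1)$. Membership of $\calP(p,2K)$ for $n$ large follows from the convergence.

\medskip\noindent{\bf The case $\beta<1/2$.} Let $m=\min(a,b)=2^{-1/\kappa}$ and
$$j=\Bigl\lfloor\frac{n\kappa}{p+\kappa}\Bigr\rfloor,\qquad L=\lceil n^2m^{-j}\rceil,\qquad\pi=\frac1{nL^p}.$$
Then $m^{-j}$ is of order $2^{n/(p+\kappa)}$, and $2^{n-j}$ is of order $m^{-jp}$. In the model $P_n^i$, we replace $Y$ by $Y+iL\chi$, where $\chi$ is an independent Bernoulli variable with mean $\pi$. The added term has $p$-th moment at most $2^p/n$, which gives the convergence. The two means differ by $L\pi$, which is of order $n^{1-2p}|\T_n|^{-\beta}$.

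We couple the two processes through the genealogy of the parasites. Each parasite of a cell $k$ is marked with probability $\pi$, and in that case it sends $iL$ extra parasites to the cell $2k$. Call a parasite \emph{ordinary} if neither it nor any of its ancestors is extra. The ordinary parasites form a process with law $P$. We use the same ordinary parasites, with the same marks, in both models. Let $\calM$ be the set of cells of $\T_n$ which receive extra parasites from an ordinary one. Outside the subtrees rooted in $\calM$, the two processes have the same counts.

By Lemma \ref{basic}, the probability that $\calM$ meets $\T_{n-j}$ is at most $C2^{n-j}\pi\leq C/n$. Next, condition on the ordinary parasites and their marks, and take $k\in\calM$ and a word $w$ with $1\leq|w|\leq j$. The cell $k$ contains at least $L$ extra parasites, and they reproduce at least as much as under $P$. In either model, the cell $kw$ is thus empty with probability at most
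$$\exp(-L\,t(\{w\}))\leq\exp(-Lm^j/C)\leq\exp(-n^2/C).$$
There are at most $4^{n+1}$ such pairs $(k,w)$. With probability tending to one, all the cells of $\T_n$ in the subtrees rooted in $\calM$ are therefore nonempty in both processes. The two sets of observations then coincide, which proves \eqref{two}.

\medskip\noindent{\bf The case $\beta=1/2$.} Let $P_n^1=P$ and $s=n^{-1}|\T_n|^{-1/2}$. Define $P_n^2$ by multiplying the law of $Y$ by the density $1+s(\mathbf 1_{\{y>0\}}-\Pro(Y>0))$. The mean increases by $sa\Pro(Y=0)$, and the Kullback--Leibler divergence between the two offspring laws is at most $Cs^2$. By the chain rule and the data processing inequality, the divergence between the laws of the counts on $\T_n$ is at most
$$Cs^2\sum_{k\in\T_{n-1}}\E[X_k]\leq C/n^2.$$
Pinsker's inequality gives \eqref{two}. The statement for $b$ follows by symmetry. \hfill$\square$

\section{Proof of Theorem \ref{scale}}

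In this section, constants may depend on $a,b,c,d$ and $\alpha$. Let $j=\lfloor\alpha n/5\rfloor$ and $\eta_n=32^{-j}$, so that $\eta_n\geq|\T_n|^{-\alpha}$. Let $\xi$ satisfy $\Pro(\xi=i)=2^{-i}$ for $i\geq1$.

We first construct a positive integer-valued variable $\wt\xi$ with the same first $j$ moments as $(1+\eta_n)\xi$. Let $\ell_1,\dots,\ell_{j+1}$ be the Lagrange polynomials of degree $j$ for the nodes $1,\dots,j+1$. Set
$$\Pro(\wt\xi=i)=2^{-i}+\E[\ell_i((1+\eta_n)\xi)-\ell_i(\xi)]\qquad(1\leq i\leq j+1),$$
and $\Pro(\wt\xi=i)=2^{-i}$ for $i>j+1$. For $x\geq0$,
$$|\ell_i'(x)|\leq\binom j{i-1}\frac{(x+j+1)^{j-1}}{(j-1)!}\leq8^je^{(x+j+1)/4}.$$
Since $\E[\xi e^{\xi/2}]<\infty$ and $8e^{1/4}<11$, each correction is at most $C\eta_n11^j=o(2^{-j})$ in absolute value. Hence $2^i\Pro(\wt\xi=i)\to1$ uniformly in $i$, and the weights are positive for $n$ large. By Lagrange's formula, $\E[Q(\wt\xi)]=\E[Q((1+\eta_n)\xi)]$ for every polynomial $Q$ of degree at most $j$. The choice $Q=1$ shows that the weights add up to one.

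Choose an integer $r$ so large that $\mu=(a+b)/(2r)$ satisfies $4\mu\leq32^{-2/\alpha}$. In both models, $X_1=0$, the variables $Y,Z,\veps_2,\veps_3$ are independent, and each of them is the total size of a Poisson number of independent batches. Under $P$, the size of a batch is the sum of $r$ independent copies of $\xi$, and the four Poisson means are
$$\frac a{2r},\qquad\frac b{2r},\qquad\frac c{2r},\qquad\frac d{2r}.$$
Under $P_n$, we use $\wt\xi$ instead of $\xi$, and we divide the first two Poisson means by $1+\eta_n$. As $\E[\xi]=2$ and $\E[\wt\xi]=2(1+\eta_n)$, the parameters are as stated. The models are aperiodic because batches of sizes $r$ and $r+1$ occur. Their convergence and the bound on their exponential moments of order $1/2$ follow from $2^i\Pro(\wt\xi=i)\to1$. The probability of no immigration is the same in all of them, so they lie in a common class $\calP(p,K)$.

A cell is empty exactly when it contains no batch. The numbers of immigrant batches have the same law in both models. Each batch gives birth to a random number of batches, and each of these goes to the even daughter with probability $a/(a+b)$ and to the odd one otherwise. Under $P$, this number is the sum of $r$ independent copies of a variable $N$ which is Poisson with random mean $\mu\xi$. Under $P_n$, the variable $N$ is replaced by $\wt N$, with random mean $\mu\wt\xi/(1+\eta_n)$.

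These two random means have the same first $j$ moments. Their $l$-th moments are at most $C\,l!\,(2\mu)^l$. Expanding the exponential in the Poisson probabilities, we obtain
$$\sum_{i\geq0}|\Pro(N=i)-\Pro(\wt N=i)|\leq C\sum_{l>j}\frac{2^l}{l!}\,l!\,(2\mu)^l\leq C(4\mu)^j\leq C4^{-n}.$$
Couple the two genealogies of batches, one batch at a time, until they first differ. Under $P$, the expected number of batches in $\T_n$ is at most $\sum_{k\in\T_n}\E[X_k]\leq C2^n$. Hence $\dist_n(P,P_n)\leq C2^{-n}$, which completes the proof. \hfill$\square$

\end{document}
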